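# Convergence in probability, but not with probability one, of randomly initialized exponential weights in finite supermodular games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential weights algorithm with sampled actions is a stochastic approximation

$$y_{n+1}-y_n=\gamma_{n+1}(F(y_n)+U_{n+1})$$

for the cumulative payoffs, or scores, of the players. In a supermodular game its average preserves an order but is not dissipative. Suppose that $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose also that the initial scores are supermodular (this is automatic for totally ordered actions) and carry an arbitrarily small random tilt with a density. We prove that in every finite supermodular game with actions in sublattices of $\mathbb Z^m$, the mixed strategies converge in probability to the set of weakly stable Nash equilibria. No genericity, strictness or irreducibility is required, and the same holds for the replicator flow. The almost sure statement is false: in a six-player coordination game the algorithm fails to converge to the Nash set with positive probability, from every initial condition. Under the same assumptions on the steps and the initial scores, almost sure convergence does hold in games without payoff ties, and in strictly supermodular games with totally ordered actions.

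AMS classification scheme numbers: 62L20, 37C65, 91A26

## 1. Introduction

Let $A$ be a finite sublattice of $\mathbb Z_+^m$ containing $0$ and at least one other point. Let $\Delta$ be the set of probability vectors on $A$, and let $u:A\times A\to\mathbb R$. For $x\in\Delta$ and $g,y\in\mathbb R^A$ write

$$x\cdot g=\sum_a x(a)g(a),\qquad u(a,x)=\sum_b u(a,b)x(b),\qquad \pi(y)(a)=\frac{e^{y(a)}}{\sum_b e^{y(b)}}.$$

This paper concerns the *exponential weights algorithm* (see, e.g., Freund and Schapire 1999)

$$y_{n+1}=y_n+\gamma_{n+1}u(\cdot,b_{n+1}),\tag{1}$$

where, given the past $\mathcal F_n$, the action $b_{n+1}$ has law $x_n=\pi(y_n)$. It is a stochastic approximation with bounded martingale noise, and its average is

$$\dot y=F(y)=u(\cdot,\pi(y)).\tag{2}$$

If $y(t)$ solves (2), then $x(t)=\pi(y(t))$ solves the *replicator equation* of Taylor and Jonker (1978).

Two assumptions are in force everywhere. The word *increasing* is used in the weak sense, and $\mathcal S$ denotes the convex cone of *supermodular* functions on $A$, defined by $g(a\vee a')+g(a\wedge a')\ge g(a)+g(a')$.

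**Hypothesis 1.1.** *(a) $u(\cdot,b)\in\mathcal S$ for every $b$.*

*(b) $u(a',\cdot)-u(a,\cdot)$ is increasing whenever $a\le a'$.*

**Hypothesis 1.2.** *The steps $\gamma_n$ are positive and deterministic, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.*

The main example is an *$N$-player supermodular game* (Topkis 1979, Milgrom and Roberts 1990). Player $i$ chooses an action in a finite sublattice $A_i$ of some $\mathbb Z^{m_i}$, which we translate so that its least element is $0$. The payoff $u^i(a^i,a^{-i})$ is supermodular in $a^i$ and has increasing differences in $(a^i,a^{-i})$. In this case we always take

$$A=\prod_iA_i,\qquad u(a,b)=\sum_iu^i(a^i,b^{-i}),\qquad y_0(a)=\sum_iy_0^i(a^i).$$

Then $x_n$ is a product measure. Equation (1) says that the players draw their actions independently, observe one another's actions, and each run exponential weights with the same steps.

Suppose that the $A_i$ are totally ordered. Written in the score differences of consecutive actions, (2) is then cooperative in the sense of Hirsch (1985). Benaïm (2000) proved almost sure convergence to equilibria, unless the iterates tend to infinity, for stochastic approximations with non-degenerate noise and a cooperative, irreducible and *dissipative* average. He needed a condition on Lyapunov exponents, which Benaïm and Faure (2012) removed for steps $1/n$ under an assumption on the noise covariance. Their result gave the convergence of stochastic fictitious play to perturbed equilibria in strictly supermodular games, extending Benaïm and Hirsch (1999) and Hofbauer and Sandholm (2002).

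This theory does not reach (1). For an $N$-player game the flow of score differences preserves volume, so it is never dissipative. It may be reducible, and the noise degenerates at infinity. Moreover, divergence of the scores, the alternative which Benaïm's theorem leaves unexamined, is here the ordinary behaviour.

Other methods give partial information. Milgrom and Roberts (1990) confine adaptive play asymptotically between the extremal equilibria. Cohen *et al* (2016) prove local convergence of exponential weights to strict equilibria, and Hirota (2026) gives sufficient conditions for capture by a pure equilibrium. Global results in the presence of several equilibria, such as those of Kleinberg *et al* (2009) for congestion games, rest on a potential, which supermodular games generally lack.

We show that, after a small random tilt of a supermodular $y_0$, hypotheses 1.1 and 1.2 alone force $x_n$ to approach the Nash set in probability (theorem 2.1). Supermodular games are sometimes listed among the classes in which the replicator flow converges (see, e.g., Biggar and Shames 2025, section 5.2). Nevertheless, convergence can fail on an open set of initial conditions, and theorem 2.1 has no almost sure version (theorem 2.4). Section 2 contains these statements and section 3 their proofs. Section 4 recovers almost sure convergence in two classes of games.

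## 2. Statement of the main results

Distances in $\Delta$ are measured in the $\ell^1$ norm. The set of *Nash equilibria* is

$$\mathcal N=\{x\in\Delta:\Gamma(x)=0\},\qquad \Gamma(x)=\max_au(a,x)-\sum_ax(a)u(a,x).$$

For an $N$-player game, the product measures in $\mathcal N$ are the usual mixed equilibria. The set of *weakly stable* equilibria is the closed set

$$\mathcal W=\{x\in\mathcal N: u(a,b)=u(a',b)\text{ for all }a,a',b\in\operatorname{supp}x\}.$$

At such an equilibrium a player who randomizes remains indifferent whichever actions the others draw. This is a stronger form of a notion of Kleinberg *et al* (2009). No point of $\mathcal W$ is linearly unstable for the replicator equation: the field vanishes on the face spanned by its support, and the transversal eigenvalues are non-positive.

### Convergence in probability

Let $\rho(a)$ be the sum of the coordinates of $a$. Both $\rho$ and $-\rho$ belong to $\mathcal S$. We call a random initial condition *diffuse* if

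$$y_0=\bar y+\theta\rho,$$

where $\bar y\in\mathcal S$ and the conditional law of the real variable $\theta$ given $\bar y$ has a density.

**Theorem 2.1.** *Assume hypotheses 1.1 and 1.2, and let $y_0$ be diffuse. Then*

$$\operatorname{dist}(x_n,\mathcal W)\to0\quad\text{in probability.}$$

*Likewise, $\operatorname{dist}(x(t),\mathcal W)\to0$ in probability for the solution of (2) with $y(0)=y_0$.*

**Remark 2.2.** One may take $\bar y=0$ and $\theta$ uniform on an arbitrarily short interval. If the action sets are totally ordered, the initial scores of a game automatically lie in $\mathcal S$. By Fubini's theorem, theorem 2.1 then applies whenever the initial mixed strategies have a joint density.

**Remark 2.3.** The randomization cannot be omitted. Take two players with actions $0,1$ and payoffs $u^1=0$, $u^2=a^2(a^1-\frac12)$. Let $y_0=0$ and $\sum\gamma_n^2<\infty$. The score difference of player 2 is a convergent martingale, so $x_n$ tends to a completely mixed point. That point is not in $\mathcal W$.

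### Non-convergence with positive probability

Consider six players $(i,k)$, with $i\in\mathbb Z/3\mathbb Z$ and $k\in\{1,2\}$. Each has actions $0,1$, and the payoffs are

$$u^{i,k}(a)=a^{i,k}\,(a^{i,3-k}+a^{i-1,3-k}-1).\tag{3}$$

Each player wants to imitate two others and is indifferent when they disagree. The game is supermodular. In score differences its average is bounded, real analytic, cooperative and irreducible.

**Theorem 2.4.** *In the game (3):*

*(a) There is a non-empty open set of initial score differences in $\mathbb R^6$ from which the solution of (2) satisfies $\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal N)>0$.*

*(b) For all initial scores of the players and all steps satisfying hypothesis 1.2,*

$$P\Big(\limsup_{n\to\infty}\operatorname{dist}(x_n,\mathcal N)>0\Big)>0.$$

## 3. Proof of the results

We follow the solutions of (2) issued from a line $\bar y+s\rho$. Their derivative $v$ with respect to $s$ is positive, and on average over $s$ it is at most of order $t$. The distance to equilibrium is controlled by $\zeta/t$, where $\zeta=t\dot y-y$. The central step is to prove that $\zeta=o(v+t)$ along *every* such solution. We then show that the algorithm is unlikely ever to cross a solution of (2), which transfers the result to (1).

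Comparing the velocity with a positive solution of the variational equation is a classical device for monotone flows (see Smith 1995). Here the comparison has to be made with a weight that grows at least linearly in time. The relation between $y/t$ and best replies is also well known (Hofbauer *et al* 2009).

### Background and preliminary results

Let $\mathcal P$ be the set of pairs $p=(a,a')$ with $a<a'$, and let $d=|\mathcal P|$. For $\xi\in\mathbb R^A$ put $\xi_p=\xi(a')-\xi(a)$. Note that $\rho_p\ge1$. We write $y\preceq y'$ if $y'-y$ is increasing. Set

$$f_p=u(a',\cdot)-u(a,\cdot),\qquad R=\max\rho,$$

and fix $L\ge1$ with $|f_p|\le L$ for all $p$.

We use two published results.

* *The FKG inequality* (Fortuin *et al* 1971). If $y$ is supermodular on a finite distributive lattice, increasing functions have non-negative covariance under $\pi(y)$.
* *Strassen's theorem* (Strassen 1965). Let $\mu,\mu'$ be measures of equal mass on a finite ordered set, with $\mu\cdot g\le\mu'\cdot g$ for all increasing $g$. Then they are the marginals of a measure on $\{(b,b'):b\le b'\}$.

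Part (b) of the next lemma is a case of the inequality of Holley (1974).

**Lemma 3.1.** *Let $y\in\mathcal S$ and $x=\pi(y)$.*

*(a) There are numbers $k_{pq}$, for $p,q\in\mathcal P$, such that for all $\xi\in\mathbb R^A$*

$$\operatorname{Cov}_x(f_p,\xi)=\sum_qk_{pq}\xi_q,\qquad 0\le k_{pq}\le2Le^{-|y_q|},\qquad k_p:=\sum_qk_{pq}=\tfrac12\,x\cdot|f_p-x\cdot f_p|.$$

*(b) Let $y\preceq y'\in\mathcal S$ and $x'=\pi(y')$. Then $x$ and $x'$ have a coupling with $b\le b'$. Consequently $\|x'-x\|\le2(x'-x)\cdot\rho$.*

**Proof.** (a) The measures $\mu^\pm(b)=x(b)(f_p(b)-x\cdot f_p)^\pm$ have equal mass and disjoint supports. They satisfy $(\mu^+-\mu^-)\cdot\xi=\operatorname{Cov}_x(f_p,\xi)$. By the two results above, $\mu^-$ and $\mu^+$ are the marginals of a measure $(k_{pq})_q$ on $\mathcal P$. For $q=(b,b')$ we have $k_{pq}\le2L\min(x(b),x(b'))\le2Le^{-|y_q|}$.

(b) The segment from $y$ to $y'$ lies in $\mathcal S$. Along it, the derivative of the mean of an increasing function $g$ is $\operatorname{Cov}(g,y'-y)\ge0$. Strassen's theorem gives the coupling, and $P(b\ne b')\le E(\rho(b')-\rho(b))$. □

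### The growth of perturbations

Fix $\bar y\in\mathcal S$. Let $y(t)$ be the solution of (2) with $y(0)=\bar y+s\rho$. It stays in $\mathcal S$ by hypothesis 1.1(a). Put

$$w=\dot y,\qquad v=\partial y/\partial s,\qquad \zeta=tw-y.$$

Then $w_p=x\cdot f_p\in[-L,L]$. Differentiating and using lemma 3.1(a) at each time gives

$$\dot w_p=\sum_qk_{pq}w_q,\qquad \dot v_p=\sum_qk_{pq}v_q,\qquad\dot\zeta_p=t\dot w_p.\tag{4}$$

The $k_{pq}$ will only be used in pointwise inequalities, so their dependence on $t$ is immaterial.

Since $v_p(0)\ge1$, each $v_p$ is increasing and $\dot v_p\ge k_p$. The function $k_p$ is Lipschitz in $t$. Hence

$$\text{either }v_p\to\infty,\quad\text{or }\int_0^\infty k_p\,dt<\infty\text{ and }k_p\to0.\tag{5}$$

**Proposition 3.2.** *For every $s$ and every $p\in\mathcal P$, $\ \zeta_p(t)/(v_p(t)+t)\to0$ as $t\to\infty$.*

We fix $s$ until this is proved. The first of two lemmas deals with payoff ties. It shows that a small velocity is negligible beside the growth of $v$.

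**Lemma 3.3.** *There is $\kappa\in(0,1]$, depending on the solution, with the following property. For every $\Lambda\ge1$, all sufficiently large $t_0$, all $t\ge t_0$ and all $p$,*

$$|w_p(t)|\le\kappa\quad\Longrightarrow\quad2\Lambda|w_p(t)|\le\sum_qk_{pq}(t)v_q(t_0)+t^{-2}.$$

**Proof.** Call $a,b\in A$ equivalent if $y(t)(a)-y(t)(b)$ has a finite limit. On each class $C$, the conditional law $x(t)(\cdot\,|\,C)$ converges to a law with full support in $C$. Let $m_{p,C}(t)$ be the conditional mean of $f_p$ on $C$, and $m_{p,C}$ its limit. Choose $\kappa\in(0,1]$ such that $3\kappa\le|m_{p,C}|$ whenever $m_{p,C}\ne0$.

Let $\mathcal Q\subset\mathcal P$ consist of the pairs with inequivalent ends. We claim that for $q\in\mathcal Q$, either $v_q\to\infty$ or $|y_q|$ grows linearly. Suppose that $v_q$ is bounded. By (5) and the bound $|\dot w_q|\le Lk_q$, the function $w_q$ has a limit $c$. The distance from $w_q$ to the finite set $f_q(A)$ is at most $2k_q$. So $c\in f_q(A)$ and $w_q-c$ is integrable. If $c$ were $0$, then $y_q$ would converge, contrary to $q\in\mathcal Q$. The claim follows.

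Put $K_p=\sum_{q\in\mathcal Q}k_{pq}$. When $|y_q|$ grows linearly, $k_{pq}$ is exponentially small. Thus, for $t\ge t_0$ with $t_0$ large,

$$4\Lambda|A|\,K_p(t)\le\sum_qk_{pq}(t)v_q(t_0)+t^{-2}.\tag{6}$$

Now let $t$ be large and $|w_p(t)|\le\kappa$. Choose a class $C$ with $x(t)(C)\ge1/|A|$. Taking $\xi=\mathbf 1_C$ in lemma 3.1(a) gives

$$|w_p(t)-m_{p,C}(t)|\le|A|K_p(t).$$

There are three cases.

* If $f_p$ vanishes on $C$, then $|w_p|\le|A|K_p$.
* If $m_{p,C}\ne0$, then $|m_{p,C}(t)|\ge2\kappa$, so $|w_p|\le\kappa\le|A|K_p$.
* Otherwise $m_{p,C}=0$ and $f_p$ is not constant on $C$. Then $k_p(t)$ is bounded below by a positive constant, while $m_{p,C}(t)\to0$.

In all cases $|w_p|\le|A|K_p+k_p/(4\Lambda)$ for large $t$. Combine this with (6) and $k_p\le\sum_qk_{pq}v_q(t_0)$. □

The second lemma constructs the weight. It concerns arbitrary functions with bounded derivative.

**Lemma 3.4.** *Let $0<\kappa\le1\le L$ and $\Lambda\ge1$. Let $y_p$, $p\in\mathcal P$, be $C^2$ functions on $[0,\infty)$ whose derivatives $w_p$ satisfy $|w_p|\le L$. For all sufficiently large $t_0$ there is a positive Lipschitz function $\varphi$ on $[t_0,\infty)$ such that:*

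*(a) $\varphi(t)\le\Lambda t$ and $\liminf_{t\to\infty}\varphi(t)/t\ge\Lambda/4$;*

*(b) whenever $t\ge t_0$ and $|y_p(t)|\le3\log t$,*

$$\varphi(t)|w_p(t)|\le G_p(t):=\frac14+\int_{t_0}^t\Big(\varphi|\dot w_p|+\Lambda|w_p|\mathbf 1_{\{|w_p|\le\kappa\}}\Big).$$

**Proof.** Set

$$\alpha=8L/\kappa,\quad M=4\alpha(\alpha+1)d,\quad K=2e^{3M},\quad\lambda=1/(2K^2),\quad h=\alpha\lambda.$$

Then $h\le M\lambda\le\frac14$. Take $t_0\ge1$ so large that $|y_p(t)|\le2Lt$ and $3\log t\le L\lambda t$ for $t\ge t_0$.

Call a time $t\ge Kt_0$ *fresh* for $p$ if

$$|y_p(t)|\le3\log t,\qquad|w_p(t)|>\kappa/2,\qquad\int_{t/K}^t|\dot w_p|\le4L.$$

Let $B$ be the union of $[t_0,Kt_0]$ and of the intervals $[(1-h)t,t]$, where $t$ is fresh for some $p$. Being a union of non-degenerate intervals, $B$ is a Borel set. Define $\varphi$ by

$$\varphi(t_0)=\frac1{12L},\qquad\dot\varphi=0\ \text{ on }B,\qquad\dot\varphi=\min\{(1+\lambda)\varphi/t,\ \Lambda\}\ \text{ off }B.$$

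*Proof of (a).* The upper bound is clear. For the lower bound we first show that, for large $T$,

$$\int_{B\cap[T,KT/2]}\frac{dt}t\le M\lambda.\tag{7}$$

Only fresh times in $[T,KT]$ contribute. For a given $p$, choose among them a maximal family $(t_j)$ with mutual distances at least $hT$. By the mean value theorem, between two consecutive $t_j$ there is a point where

$$|w_p|\le6\log(KT)/(hT)\le\kappa/4.$$

So $w_p$ has variation at least $\kappa/2$ between them. The last $t_j$ is fresh and satisfies $t_j/K\le T$. Hence the family has at most $\alpha+1$ members.

By maximality, the interval attached to any fresh time for $p$ in $[T,KT]$ lies in some $[(1-h)^2t_j,(1+h)t_j]$. This has logarithmic length at most $4h$. Summing over $j$ and $p$ gives (7).

Let $\ell=\varphi/t$. The derivative of $\log\ell$ with respect to $\log t$ is $-1$ on $B$. Off $B$ it lies in $[0,\lambda]$, and it equals $\lambda$ when $\ell\le\Lambda/2$. By (7), $\log\ell$ loses at most $M\lambda$ on any subinterval of $[T,KT/2]$. If $\ell\le\Lambda/2$ throughout this window, then across it $\log\ell$ gains at least

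$$\lambda(3M-M\lambda)-M\lambda\ge M\lambda.$$

Therefore $\ell\ge\Lambda/2$ at arbitrarily large times. Given a large $t$, divide the period since the last such time into complete windows and a remainder. This gives $\ell(t)\ge\frac12\Lambda e^{-M\lambda}\ge\Lambda/4$.

*Proof of (b).* We drop the index $p$ and establish two lower bounds for $G$.

First let $\chi(w)=\min\{|w|,(\kappa-|w|)^+\}$. This function is 1-Lipschitz, and $0\le\dot\varphi\le\Lambda$. So the derivative of $\varphi\chi(w)$ is at most $\dot G$ almost everywhere, and its initial value is at most $\frac14$. Hence

$$G(r)\ge\varphi(r)|w(r)|\qquad\text{if }|w(r)|\le\kappa/2.\tag{8}$$

Next, $\zeta=tw-y$ satisfies $\dot\zeta=t\dot w$ and $|\zeta|\le3Lt$ on $[t_0,\infty)$. Integration by parts gives

$$\int_{t_0}^r(t/r)^{1+\lambda}\dot w\,dt=r^{-1-\lambda}\int_{t_0}^rt^\lambda\dot\zeta\,dt\ge\frac{\zeta(r)}r-3L(t_0/r)^{1+\lambda}-3L\lambda.$$

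We have $\varphi(t)\ge\varphi(r)(t/r)^{1+\lambda}$ for $t_0\le t\le r$. In particular $3L\varphi(r)(t_0/r)^{1+\lambda}\le\frac14$. Using $|\dot w|=\dot w+2\dot w^-$, we obtain

$$G(r)\ge\varphi(r)\Big[w(r)-\frac{y(r)}r-3L\lambda+2\int_{t_0}^r(t/r)^{1+\lambda}\dot w^-\,dt\Big].\tag{9}$$

Now let $|y(t)|\le3\log t$. If $t\le Kt_0$, then $\varphi(t)|w(t)|\le1/12$. If $|w(t)|\le\kappa/2$, then (8) applies. In the remaining case we may assume $w(t)>\kappa/2$, replacing $y$ by $-y$ if necessary.

Suppose that $t$ is not fresh. The variation of $w$ on $[t/K,t]$ exceeds $4L$ and its net change is at most $2L$, so $\int_{t/K}^t\dot w^-\ge L$. In (9) with $r=t$, the last term is then at least $2L/K^2=4L\lambda$. Since $|y(t)|/t\le L\lambda$, assertion (b) follows.

Suppose that $t$ is fresh. Then $\varphi$ is constant on $J=[(1-h)t,t]$, so $G-\varphi|w|$ is increasing on $J$. It suffices to find one point of $J$ where this function is non-negative. If $|w|\le\kappa/2$ somewhere on $J$, use (8). Otherwise $w>\kappa/2$ on $J$, and at $r=(1-h)t$ we have

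$$y(r)\le3\log t-\kappa ht/2\le-3L\lambda t.$$

Then (9) gives $G(r)\ge\varphi(r)w(r)$. □

**Proof of proposition 3.2.** Take $\kappa$ from lemma 3.3 and fix $\Lambda\ge1$. Choose $t_0>12dL^2\Lambda$ large enough for both lemmas. Put

$$g_p=v_p-\tfrac12v_p(t_0),$$

so that $g_p(t_0)-G_p(t_0)\ge\frac14$. We claim that $g_p>G_p$ on $[t_0,\infty)$ for all $p$.

Suppose that this holds on $[t_0,T)$, and let $t$ lie in that interval. If $|y_q(t)|\le3\log t$, lemma 3.4(b) gives $g_q\ge\varphi|w_q|$. For the other $q$ we have $g_q\ge0$ and $k_{pq}\varphi|w_q|\le2L^2\Lambda t^{-2}$. By (4) and lemma 3.3,

$$\begin{aligned}\dot g_p&=\sum_qk_{pq}g_q+\frac12\sum_qk_{pq}v_q(t_0)\\&\ge\varphi|\dot w_p|+\Lambda|w_p|\mathbf 1_{\{|w_p|\le\kappa\}}-3dL^2\Lambda t^{-2}.\end{aligned}$$

Thus $g_p(T)-G_p(T)\ge\frac14-3dL^2\Lambda/t_0>0$. The claim follows by continuity.

By lemma 3.4(a), $\varphi(t)\ge\Lambda t/5$ after some time $t_1$. Therefore

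$$v_p(t)\ge\int_{t_1}^t\varphi|\dot w_p|\ge\frac\Lambda5\,|\zeta_p(t)-\zeta_p(t_1)|.$$

It follows that $\limsup|\zeta_p|/(v_p+t)\le5/\Lambda$, and $\Lambda$ is arbitrary. □

### Proof of theorem 2.1

After conditioning on $\bar y$, it suffices to prove convergence in measure when $s=\theta$ ranges over a bounded interval $I$. We shall use an elementary fact:

(∗) If $X_t(s)\to0$ for each $s$ and $Y_t$ is bounded in $L^1(I)$, then $X_tY_t\to0$ in measure on $I$.

*The flow.* Since $v_p=\partial y_p/\partial s>0$ and $|\dot y_p|\le L$,

$$\int_Iv_p(t)\,ds\le R|I|+2Lt,\qquad\int_Ie^{-|y_p(t)|}v_p(t)\,ds\le2.\tag{10}$$

Proposition 3.2, the first bound in (10) and (∗) show that

$$\zeta_p(t)/t\to0\quad\text{in measure on }I.\tag{11}$$

We have $u(\cdot,x)=w=(y+\zeta)/t$. For every $a$,

$$y(a)-x\cdot y\le-\sum_bx(b)\log x(b)\le\log|A|.$$

Also, any two values of $\zeta$ differ by at most $2\max_p|\zeta_p|$, because $A$ has a least element. Hence

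$$\Gamma(x(t))\le\frac{\log|A|+2\max_p|\zeta_p(t)|}t,\tag{12}$$

which tends to $0$ in measure.

For $p=(a,a')$ put

$$H_p(x)=x(a)x(a')\;x\cdot|f_p-x\cdot f_p|.$$

Then $H_p(x(t))\le2(k_p/v_p)\,e^{-|y_p|}v_p$, and $k_p/v_p\to0$ for every $s$ by (5). The second bound in (10) and (∗) give $H_p(x(t))\to0$ in measure.

Let $x$ be a common zero of $\Gamma$ and the $H_p$ in the compact set $\overline{\pi(\mathcal S)}$. Its support is a sublattice, since $x(a\vee a')x(a\wedge a')\ge x(a)x(a')$. Suppose that both ends of $p$ lie in the support. Then $f_p$ is constant on the support because $H_p(x)=0$, and its mean is zero because $\Gamma(x)=0$. Two incomparable points of the support can each be compared with their infimum. Thus $x\in\mathcal W$. By compactness, $\operatorname{dist}(x(t),\mathcal W)\to0$ in measure on $I$.

*The algorithm.* Put $\tau_n=\sum_{j\le n}\gamma_j$ and $\bar\gamma_l=\sup_{n>l}\gamma_n$. The next lemma takes the place of the tracking estimate in Benaïm (2000, lemma 3.5). It is one-sided, but it compares the process with a single solution for all future time.

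**Lemma 3.5.** *There is $c>0$, depending only on $A$ and $u$, with the following property. Let $0<\delta\le1$ and $\bar\gamma_l\le\delta/(4L)$. Condition on $\mathcal F_l$, and suppose that $y_l\in\mathcal S$. Let $\hat y$ solve (2), with $y_l+\delta\rho\preceq\hat y(\tau_l)\in\mathcal S$. Then*

$$P\big(y_n\preceq\hat y(\tau_n)\text{ for all }n\ge l\big)\ge1-d\exp\Big(-\frac{c\delta^2}{2\bar\gamma_l}\Big).$$

*The corresponding lower comparison holds if $\hat y(\tau_l)\in\mathcal S$ and $\hat y(\tau_l)\preceq y_l-\delta\rho$.*

**Proof.** For $y\in\mathcal S$, lemma 3.1(a) gives

$$\operatorname{Cov}_{\pi(y)}(f_p,\rho)\ge k_p\ge\operatorname{Var}_{\pi(y)}(f_p)/(4L).$$

For $|r|\le1$ we have $\pi(y+r\rho)\ge e^{-R}\pi(y)$, and the same inequality holds between the variances of $f_p$. Integrating in $r$, we find $c\in(0,1/(2L)]$ such that

$$\pi(y+\tfrac\delta4\rho)\cdot f_p-\pi(y)\cdot f_p\ge c\delta\operatorname{Var}_{\pi(y)}(f_p).\tag{13}$$

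Set $D_{n,p}=\hat y_p(\tau_n)-(y_n)_p-\frac\delta2\rho_p$, so that $D_{l,p}\ge\delta/2$. Let $\nu$ be the first $n\ge l$ at which some $D_{n,p}$ is negative.

For $l\le n<\nu$ and $t\in[\tau_n,\tau_{n+1}]$, the bound on the steps gives $y_n+\frac\delta4\rho\preceq\hat y(t)$. Write $V=\operatorname{Var}_{x_n}(f_p)$ and $U=f_p(b_{n+1})-x_n\cdot f_p$. By lemma 3.1(b) and (13),

$$D_{n+1,p}-D_{n,p}\ge\gamma_{n+1}(c\delta V-U).$$

Take $\mu=c\delta/\bar\gamma_l$. Then $|\mu\gamma_{n+1}U|\le1$, so

$$E(e^{\mu\gamma_{n+1}U}\mid\mathcal F_n)\le1+\mu^2\gamma_{n+1}^2V\le e^{\mu\gamma_{n+1}c\delta V}.$$

Thus $\exp(-\mu D_{n\wedge\nu,p})$ is a supermartingale. The maximal inequality, summed over $p$, gives $P(\nu<\infty)\le de^{-\mu\delta/2}$. Reversing the signs proves the lower comparison. □

Fix $s$ and $\delta\in(0,1]$. Run two copies $y_n,y_n'$ of (1), from $\bar y+s\rho$ and $\bar y+(s+\delta)\rho$. By lemma 3.1(b), hypothesis 1.1(b) and induction, they can be coupled so that

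$$b_n\le b_n',\qquad y_n+\delta\rho\preceq y_n'\qquad\text{for all }n.$$

Given $l$ and $r\in[\delta/3,2\delta/3]$, let $\hat y^r$ be the solution of (2) with $\hat y^r(\tau_l)=y_l+r\rho$. By lemma 3.5 there are numbers $\varepsilon_l\to0$, independent of $s$ and $r$, such that

$$P\big(y_n\preceq\hat y^r(\tau_n)\preceq y_n'\text{ for all }n\ge l\big)\ge1-\varepsilon_l.\tag{14}$$

Let $\psi_n(s)=E\operatorname{dist}(x_n,\mathcal W)$ and $m_n(s)=E(x_n\cdot\rho)\in[0,R]$. Lemma 3.1(b) and (14), averaged over $r$, give for $n\ge l$

$$\psi_n(s)\le2\varepsilon_l+2\big(m_n(s+\delta)-m_n(s)\big)+E\,\frac3\delta\int_{\delta/3}^{2\delta/3}\operatorname{dist}\big(\pi(\hat y^r(\tau_n)),\mathcal W\big)\,dr.$$

The last term is at most $2$. It tends to $0$ by the result for the flow, applied to the line through $y_l$. The integral of $m_n(s+\delta)-m_n(s)$ over $I$ is at most $\delta R$. Therefore

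$$\limsup_{n\to\infty}\int_I\psi_n(s)\,ds\le2\varepsilon_l|I|+2\delta R.$$

Let $l\to\infty$, then $\delta\to0$. □

### Proof of theorem 2.4

Let $z^{i,k}$ be the score of action $1$ minus that of action $0$ for player $(i,k)$, and let $\sigma(z)=1/(1+e^{-z})$. The order $\preceq$ becomes the coordinatewise order of $\mathbb R^6$, and $\rho$ becomes the vector $\mathbf 1$ of ones. On the invariant diagonal $z^{i,1}=z^{i,2}=z_i$, equation (2) reads

$$\dot z_i=\sigma(z_{i-1})+\sigma(z_i)-1,\qquad i\in\mathbb Z/3\mathbb Z.\tag{15}$$

The orbits below follow a cycle of boundary equilibria, as in the system of May and Leonard (1975). Here, however, the waiting times grow like a tower of exponentials.

**Lemma 3.6.** *There is a non-empty open set $O\subset\mathbb R^3$ such that every solution of (15) starting in $O$ satisfies*

$$\max_iz_i(t)\to\infty,\qquad\min_iz_i(t)\to-\infty,$$

*and has each coordinate unbounded both above and below.*

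**Proof.** Start from $z(0)=(\beta,-\alpha,0)$, where

$$\alpha\ge\alpha_0,\qquad3\alpha\le\beta\le e^{\alpha/2},\tag{16}$$

and $\alpha_0$ is a large constant. Let $T$ be the first time at which $z_2=0$ or $z_1=\beta-2$.

On $[0,T]$ we have $\sigma(-z_1)\le e^{2-3\alpha}\le e^{-\alpha}/6$. Since $\dot z_2=\sigma(z_2)-\sigma(-z_1)$, the coordinate $z_2$ increases and $e^{z_2}/3\le\dot z_2\le e^{z_2}$. In other words,

$$-1\le\frac d{dt}e^{-z_2}\le-\frac13.\tag{17}$$

Thus $T\le3e^\alpha$. Since $\dot z_1\ge-\sigma(-z_1)$, we get $z_1\ge\beta-3e^{2-2\alpha}\ge\beta-1$ on $[0,T]$. Hence $z_2(T)=0$, and $T\ge e^\alpha-1$ by (17).

The coordinate $z_3$ is non-positive and decreasing on $[0,T]$. For $t\le T-9$, (17) gives $e^{-z_2}\ge4$, and therefore $\dot z_3\le-\frac14$. Consequently

$$-t\le z_3(t)\le(9-t)/4\qquad\text{on }[0,T].\tag{18}$$

As $\dot z_1\le\sigma(z_3)\le e^{z_3}$, it follows that $z_1\le\beta+40$ on $[0,T]$.

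The map $J(z_1,z_2,z_3)=(-z_3,-z_1,-z_2)$ commutes with the flow of (15). We have $Jz(T)=(\beta',-\alpha',0)$, with

$$\beta-1\le\alpha'\le\beta+40,\qquad(e^\alpha-10)/4\le\beta'\le3e^\alpha.$$

For large $\alpha_0$, the pair $(\alpha',\beta')$ satisfies (16) and $\alpha'\ge2\alpha$. The argument can therefore be repeated indefinitely.

Throughout a stage, $z_1\ge\beta-1$. On the first half of the stage $z_2\le-\log(T/6)$, by (17). On the second half $z_3\le(9-T/2)/4$, by (18). This proves the two limits. In the original coordinates, the quantity that is large during stage $n$ is $(-1)^nz_{1-n}$, and every index occurs infinitely often with each sign.

Finally, the flow is transversal to the plane $\{z_3=0\}$ at the points (16). The orbits through the interior of that region therefore fill an open set. □

Choose $z^*$ and $\delta\in(0,1]$ with $z^*\pm\delta\mathbf 1\in O$. Let $z^\pm(t)$ be the corresponding diagonal solutions in $\mathbb R^6$.

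Consider a path that stays between $z^-$ and $z^+$, either at all times or along a sequence of times that tends to infinity with gaps tending to $0$. Let $x^{i,k}=\sigma(z^{i,k})$. We claim that $x$ has a limit point outside $\mathcal N$, provided the path is continuous or has increments tending to $0$.

By lemma 3.6, $x^{2,1}$ has both $0$ and $1$ as limit points. So $x$ has a limit point with $x^{2,1}=\frac12$. The two limits in lemma 3.6 provide indices $i,j$ such that, at this point,

$$x^{i,1}=x^{i,2}=1,\qquad x^{j,1}=x^{j,2}=0.$$

Neither index is $2$, so $x^{1,1}=x^{1,2}\in\{0,1\}$.

Suppose that the common value is $1$. Then player $(2,2)$ strictly prefers action $1$, so an equilibrium would need $x^{2,2}=1$. But then player $(2,1)$ also strictly prefers action $1$, which is incompatible with $x^{2,1}=\frac12$. The value $0$ is symmetric. This proves the claim.

The flow in $\mathbb R^6$ is cooperative, hence order preserving. Every solution starting within $\delta$ of $(z^*,z^*)$ in the supremum norm thus stays between $z^-$ and $z^+$. This proves (a).

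For (b), note that each of the two triples $z^{\cdot,k}$ can be given any of the increments $\pm\gamma_{n+1}e_i$, where $e_i$ is a coordinate vector, by a suitable choice of the actions of the other triple. For example, the actions $(1,1,0)$ give $\gamma_{n+1}e_2$.

At each step, in each triple, move the coordinate farthest from its target $z_i^*$ towards that target. Either the $\ell^1$ error of the triple falls by $\gamma_{n+1}$, or all three errors are at most $\gamma_{n+1}$ afterwards. By hypothesis 1.2 the errors tend to $0$. Every finite sequence of actions has positive probability. So, for all large $l$, with positive probability the scores at step $l$ lie within $\delta/2$ of $(z^*,z^*)$.

For large $l$, lemma 3.5 shows that they then stay between $z^-(\tau_n-\tau_l)$ and $z^+(\tau_n-\tau_l)$ for ever, with conditional probability at least $\frac12$. The claim now gives (b). □

## 4. Special games

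The game (3) has payoff ties, and some of its complementarities are not strict. We now show that, for totally ordered actions, both features are needed.

An $N$-player game has *no ties* if $u^i(\cdot,a^{-i})$ is injective for all $i$ and $a^{-i}$. It is *strictly supermodular* if $u^i(a',\cdot)-u^i(a,\cdot)$ is strictly increasing in the action of each other player whenever $a<a'$.

**Theorem 4.1.** *Consider an $N$-player supermodular game, steps satisfying hypothesis 1.2, and a diffuse $y_0$. Suppose that either*

*(i) the game has no ties, or*

*(ii) the action sets are totally ordered and the game is strictly supermodular.*

*Then with probability one $x_n$ converges to a point of $\mathcal W$, and so does $x(t)$. In case (i) the limits are strict pure equilibria.*

**Proof.** Once convergence is known, theorem 2.1 places the limits in $\mathcal W$. In case (i), a product measure in $\mathcal W$ is pure, and a pure equilibrium is strict.

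We shall prove that, for every $\bar y\in\mathcal S$ of the form $\sum_i\bar y^i(a^i)$, the solution issued from $\bar y+s\rho$ has a convergent $x(t)$ for almost every $s$.

First we show that this suffices. Let $g$ be increasing. For the algorithm started at $\bar y+s\rho$, put

$$g^-(s)=E\liminf_n x_n\cdot g,\qquad g^+(s)=E\limsup_n x_n\cdot g.$$

In (14) the variable $y_l$ takes finitely many values. We can therefore choose $r$ such that $\pi(\hat y^r(t))$ converges for all of them. Letting $l\to\infty$ yields

$$g^+(s)\le g^-(s+\delta)\qquad\text{for all }s\text{ and all }\delta\in(0,1].$$

The intervals $(g^-(s),g^+(s))$ are thus disjoint, so only countably many are non-empty. This counting argument goes back to Hirsch (1985). Since increasing functions span $\mathbb R^A$, the sequence $x_n$ converges almost surely for all but countably many $s$.

It remains to study the flow, for $s$ in a bounded interval $I$. A strict equilibrium $e$ attracts all nearby solutions, since $\sum_{a\ne e}x(a)/x(e)$ decreases exponentially near $e$.

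### Games without ties

By theorem 2.1 there are times $t_n\to\infty$ such that $\operatorname{dist}(x(t_n),\mathcal W)\to0$ for almost every $s\in I$. For such $s$ the solution has a strict equilibrium as a limit point, and so converges to it.

### Strictly supermodular games

Write $x=\bigotimes_ix^i$ and $\mu_i=1-\max_ax^i(a)$.

Suppose first that $\mu_i$ is integrable in time for all $i$ except possibly one player $j$. Since $\mu_i$ is Lipschitz, each $x^i$ with $i\ne j$ tends to a pure action $e^i$, with integrable error. Then $y^j(t)-tu^j(\cdot,e^{-j})$ converges, and so does $x^j(t)$.

Let $I'$ be the set of the remaining $s\in I$. If the pair $p$ changes the action of player $i$ only, strict supermodularity gives $k_p\ge c\sum_{j\ne i}\mu_j$ for some $c>0$. Indeed, resampling the action of $j$ changes $f_p$ with probability at least $\mu_j$. On $I'$ we therefore have $v_p\to\infty$ for these pairs, and by addition for all $p\in\mathcal P$.

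By (10) and (∗), $|y_p(t)|\to\infty$ in measure on $I'$. Together with (11), this gives times $t_n\to\infty$ such that, for almost every $s\in I'$,

$$|y_p(t_n)|\to\infty\quad\text{and}\quad\zeta_p(t_n)/t_n\to0\qquad\text{for all }p\in\mathcal P.\tag{19}$$

Fix such an $s$. Along a subsequence, $x(t_n)$ tends to a pure profile $e$, which is an equilibrium by (12). Moreover,

$$\frac{y(t_n)(a)-y(t_n)(e)}{t_n}\to u(a,e)-u(e,e)\qquad\text{for all }a.\tag{20}$$

It suffices to show that $e$ is strict.

Suppose that it is not. Let $\mathcal T$ be the non-empty set of unilateral deviations $a$ from $e$ with $u(a,e)=u(e,e)$. Along a further subsequence, one $a_*\in\mathcal T$ maximizes $y(t_n)$ over $\mathcal T$. Let $j$ be the deviating player. Reversing all orders if necessary, assume $a_*>e$.

For every downward unilateral deviation $b$,

$$y(t_n)(a_*)-y(t_n)(b)\to+\infty.$$

This follows from (19) and maximality when $b\in\mathcal T$, and from (20) otherwise. Put

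$$r=\frac{x^j(a_*^j)}{x^j(e^j)},\qquad D_i=\sum_{a<e^i}\frac{x^i(a)}{x^i(e^i)},\qquad D=\sum_{i\ne j}D_i.$$

Then $r(t_n)\to0$ and $(D+D_j)(t_n)/r(t_n)\to0$.

Against any profile $b^{-j}\ge e^{-j}$, player $j$ weakly prefers $a_*^j$ to $e^j$, and $e^j$ to every lower action. The other profiles have probability at most $D$. Hence

$$\dot r\ge-LDr,\qquad\dot D_j\le LD\,D_j.\tag{21}$$

Similarly, against $b^{-i}\ge e^{-i}$, a player $i\ne j$ weakly prefers $e^i$ to every lower action. If in addition $b^j>e^j$, the advantage is at least a constant $c\in(0,L]$. Therefore

$$\dot D\le\Big(-c\,\frac r{1+r+D_j}+2L(D+D_j)\Big)D.\tag{22}$$

Let $\varepsilon=c/(40L)$. Start at a time $t_n$ at which $r=r_0\le1$ and $D+D_j\le\varepsilon r_0$. As long as

$$r\ge r_0/2\qquad\text{and}\qquad D+D_j\le2\varepsilon r_0,$$

(22) gives $\dot D\le-(cr_0/10)D$, so that $L\int D\le\frac14$. By (21) we then have $r\ge e^{-1/4}r_0$ and $D+D_j\le e^{1/4}\varepsilon r_0$. The two displayed inequalities therefore persist for all time. This contradicts $r(t_n)\to0$, so $e$ is strict. □
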